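# Contrastive Orientation in the Limit and the Price of Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contrastive model of Li, Han, Jiang and Gao (2026), each observation is a pair with one positive and one negative point, and its direction is hidden. They study what can be learned without the direction. We ask whether the direction itself can be learned, and what it costs to learn it with a score function.
(1) Without feedback, we characterize the classes whose pairs can be oriented in the limit, at every corruption budget. The criterion is one of the two conditions in their identification theorem.
(2) Finitely many corrections suffice exactly for countable unions of chains.
(3) If some learner needs at most $d$ corrections on clean data, then a deterministic learner that compares scores needs at most $(k+1)(2^{d+1}-1)-1$ under $k$ corruptions. This bound is attained exactly, already at VC dimension at most five. On clean data, $m$ scores need $\Theta(d+2^d/m)$ corrections in the worst case, while one random score needs $O(d)$.
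(4) Learning labels costs more than learning directions by at most a factor logarithmic in the threshold dimension, and this is tight.

**Keywords:** contrastive presentations, learning in the limit, mistake bounds, ranking, Condorcet cycles

## 1 Introduction

Learning in the limit has two standard goals: to name the target (Gold, 1967), and to produce new positive examples of it (Kleinberg and Mullainathan, 2024). Li et al. (2026) study both goals for *contrastive presentations*. These are streams of unordered pairs $\{x,y\}$ with $h(x)\ne h(y)$, where $h$ is the target. Each pair withholds one bit, namely which endpoint is positive.

This paper makes that bit the object of learning. Can a learner recover it, and how often must the learner be corrected on the way?

**The model.** In each round an *orienter* sees a pair and names the endpoint that it takes to be positive. Without feedback, it should be right from some round on. With feedback, it is corrected after every mistake, and we count the corrections.

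**Two kinds of learner.** The usual way to compare two points is to give every point a score and choose the higher one. A reward model does this, and so does a learner that consults a current hypothesis or an average of hypotheses. Such a learner is *transitive*: at no time does it prefer $x$ to $y$, $y$ to $z$, and $z$ to $x$. A general orienter may have cyclic preferences. The target is itself a score, so cycles might appear useless.

**Two examples.**

- *Directions can be free.* For thresholds on $\mathbb Q$, the larger endpoint is always the positive one. No correction is needed, although the class is not identifiable.
- *Cycles can help.* On $\mathbb Q^N$, let the target be a threshold on an unknown coordinate. A majority vote of the coordinates that have never been wrong makes at most $\log_2N$ mistakes. This vote has cycles. We show that every deterministic transitive learner can be forced to make $N-1$ mistakes, so it does no better than trying the coordinates one by one.

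### 1.1 Main results

**(1) Orientation without feedback.** At corruption budget $k$, a class is orientable if and only if any two incomparable members cover the domain and share more than $2k$ points. For an unknown finite budget they must share infinitely many (Theorem 5.1). The class may be uncountable. This is condition (I) in the identification theorem of Li et al., which thereby acquires a meaning of its own. In particular, a countable class is identifiable from clean pairs exactly when it is orientable and identifiable from text.

**(2) Finitely many corrections.** They suffice if and only if the class is a countable union of chains. For a Borel class, the only obstruction is an uncountable antichain (Theorem 5.3). In (1) and (2), transitive learners are as strong as general ones.

**(3) The price of transitivity.** Once corrections are counted, the two kinds of learner separate. This is our main result (Theorems 6.1–6.3). Let $d\ge1$ be the optimal deterministic mistake bound of a class on clean data. The worst cases over such classes are as follows.

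| learner | corrupt rounds | mistakes |
|---|---|---|
| general, deterministic | $k$ | at most $8(d+k)$ |
| one deterministic score | $k$ | exactly $(k+1)(2^{d+1}-1)-1$ |
| deterministic committee of $m$ scores | $0$ | $\Theta(d+2^d/m)$ |
| one random score | $k$ | at most $4(d+k)$ in expectation |

So transitivity never makes a finite mistake bound infinite. It can, however, make the bound exponential, and each corrupt pair can cost that exponential amount again. Combining the comparisons of polynomially many scores does not close the gap, whatever rule combines them.

**(4) From directions to labels.** If the longest chain in any restriction of the class has $\ell$ members, then its Littlestone dimension is $O((d+1)\log 2\ell)$, and this is tight (Theorem 7.1). Consequently the exponential gap in (3) requires doubly exponentially long chains.

### 1.2 The idea: chains and short paths

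A set of hypotheses agrees on all directions exactly when it is a chain, and a chain can be served by one ranking. Chains therefore play the role that single hypotheses play in classification.

For a general class, the optimal orienter follows a tournament in which every mistake lowers a dimension. Sort the points by their number of wins. Every point then reaches every lower point in at most two steps. A mistake of this ranking is thus one of at most two mistakes of the tournament, and we do not know which. Trying both possibilities gives the bound $2^{d+1}-2$. Nested Condorcet cycles show that no deterministic transitive learner can do better.

**Organization.** Sections 2 and 3 give context and definitions, and Section 4 builds the tools. Sections 5–7 contain the results. Two longer proofs are in the appendix.

## 2 Related Work

**Learning in the limit.** Contrastive presentations and their corruption budgets are due to Li et al. (2026). They observe that guessing directions cannot reduce contrastive identification to text identification in general. They do not study orientation as a task, or feedback. Theorem 5.3 uses the locking argument of Blum and Blum (1975). For finitely many mistakes on labeled points, see Lu (2026).

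**Mistake bounds.** A hypothesis defines a partial function on pairs. The optimal bound for general orienters is therefore an instance of the theorem of Littlestone (1988), in its form for partial classes (Alon et al., 2021). We use it as a baseline. Hanneke, Livni and Moran (2021) study classifiers restricted to members of the class or to small votes of members. Our learners may use any ranking, and only transitivity is imposed. Our weighting arguments follow Littlestone and Warmuth (1994) and the method of splitting weighted copies of a learner (Auer and Long, 1999).

**From preferences to rankings.** Cohen, Schapire and Singer (1999) learn a preference function and then approximate it by an order. Balcan et al. (2008) sort by wins, and Ailon and Mohri (2008) use randomized QuickSort. These conversions lose at most a constant factor, for objectives summed over the pairs of a set. Here an adversary picks one pair, and the deterministic loss is exponential. The two-step property of sorting by wins is the argument of Landau (1953). Alon, Moran and Moran (2026) study the related problem of sorting from counterexamples. Our targets are binary, and our bounds do not depend on the number of points.

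**Trees and thresholds.** Hodges (1981) bounds the Littlestone dimension exponentially in the threshold dimension, and a recent preprint gives a polynomial bound (arXiv:2612.17912). Theorem 7.1 gives a logarithmic bound when $d$ is fixed. Its proof counts realized branches, as Bhaskar (2021) does.

## 3 Preliminaries

**Setting.** The domain $\mathcal X$ is countably infinite. We identify a hypothesis with its set of positives. A class $\mathcal H$ is nonempty, may be uncountable, and contains neither $\varnothing$ nor $\mathcal X$. A *chain* is a class totally ordered by inclusion, and an *antichain* consists of pairwise incomparable hypotheses. Topological terms refer to the product topology on $\{0,1\}^{\mathcal X}$.

A pair *crosses* $h$ if exactly one endpoint lies in $h$. For a sequence $P$ of pairs, $\operatorname{viol}_h(P)$ counts the rounds whose pair does not cross $h$. A *$k$-corrupted presentation* of $h$ is an infinite sequence $P$ that covers every point of $h$ and has $\operatorname{viol}_h(P)\le k$. "Clean" means $k=0$.

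Put $\theta_k=2k+1$ for $k\in\mathbb N$ and $\theta_{\rm Fin}=\infty$. Condition (I) of Li et al. is:

> $(\mathrm I_k)$ All incomparable $h,g\in\mathcal H$ satisfy $h\cup g=\mathcal X$ and $|h\cap g|\ge\theta_k$.

**Definition 3.1 (Orienters).** An *orienter* maps the history and the current unordered pair to an endpoint of that pair. A *ranking* is a linear order $\succ$ on $\mathcal X$. An orienter is *transitive* if it chooses a ranking from the history alone and then names the higher endpoint. Orienters are deterministic unless we say otherwise.

Every ranking of a countable set comes from a real score. Conversely, a score gives a ranking once ties are broken by a fixed enumeration.

**Definition 3.2 (No feedback).** The history consists of the earlier unordered pairs. We write $\mathcal H\in k\text{-}\mathsf{CtrOri}$ if one orienter names the positive endpoint in all but finitely many rounds of every $k$-corrupted presentation of every member. For $k=\mathrm{Fin}$, one orienter must serve all finite budgets. For $k=0$ we omit the prefix.

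**Definition 3.3 (Corrections).** An *arc* is an ordered pair $(x,y)$ of distinct points. It is *honest* for $h$ if $x\in h$ and $y\notin h$, and *corrupt* otherwise. On a stream of arcs $(x_t,y_t)$, the orienter sees $\{x_t,y_t\}$, answers, and then learns the arc. It makes a *mistake* if it answers $y_t$. A ranking *agrees* with $(x,y)$ if $x\succ y$, and *contradicts* it otherwise.

Our upper bounds with corrections do not need the stream to cover the target. Our finite lower-bound streams can be continued by honest arcs that do cover it.

We rely on four earlier theorems. As in Li et al., $\mathsf{CtrId}$ and $\mathsf{TxtId}$ consist of the classes identifiable in the limit from clean pairs and from texts (enumerations of the positives). A class lies in $\mathsf{CtrGen}$ if a learner reading a clean presentation can eventually output only unseen positives.

**Theorem 3.4 (Li et al., 2026, Sections 4 and 5).** *Let $h,g$ be incomparable and $k\in\mathbb N$.*

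(a) *Unless $h\cup g=\mathcal X$ and $|h\cap g|\ge 2k+1$, some sequence is a $k$-corrupted presentation of both.*

(b) *If $h\cup g=\mathcal X$, every $k$-corrupted presentation $P$ of $h$ has $\operatorname{viol}_g(P)\ge|h\cap g|-k$.*

(c) *A countable class lies in $\mathsf{CtrId}$ if and only if it lies in $\mathsf{TxtId}$ and satisfies $(\mathrm I_0)$.*

**Theorem 3.5 (Kleinberg and Mullainathan, 2024).** *For every countable class of infinite sets, some learner eventually outputs only unseen positives on every text of every member.*

**Theorem 3.6 (Feng, 1993).** *Let a graph on an analytic subset $A$ of a Polish space have a relatively open edge relation. Then $A$ is a countable union of independent sets or contains an uncountable clique.*

**Theorem 3.7 (Fishburn and Graham, 1993).** *For all $r,n$ there is $M$ such that every linear order on $[M]^r$ is lexicographic on some subgrid $A_1\times\dots\times A_r$ with all $|A_i|=n$. Here the coordinates may be permuted, and each may be read upward or downward.*

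## 4 Chains, Cycles, and Splitting

For a class $V$, let $V[x,y]$ be the set of members for which $(x,y)$ is honest.

### 4.1 Chains

**Lemma 4.1 (Chains).** *For a class $C$ the following are equivalent: (i) $C$ is a chain; (ii) for no $x,y$ are both $C[x,y]$ and $C[y,x]$ nonempty; (iii) some ranking agrees with every honest arc of every member of $C$.*

**Proof.** Hypotheses $h,g$ are incomparable exactly when there are $x\in h\setminus g$ and $y\in g\setminus h$. So (i) and (ii) are equivalent, and (iii) clearly implies (ii).

Assume (i), and let $h\in C[x,y]$ and $g\in C[y,z]$. Then $y\in g\setminus h$, so $h\subset g$ and $g\in C[x,z]$. The honest arcs thus form a strict partial order. Any linear extension satisfies (iii). ∎

We say that a ranking as in (iii) *serves* $C$.

### 4.2 Two dimensions

A *cycle* is a list of arcs $(x_1,x_2),\dots,(x_r,x_1)$ with $r\ge2$.

**Definition 4.2.** Put $\operatorname{cdim}V\ge0$ if $V\ne\varnothing$. Put $\operatorname{cdim}V\ge j+1$ if some cycle has $\operatorname{cdim}V[x,y]\ge j$ for each of its arcs $(x,y)$. The *cycle dimension* $\operatorname{cdim}V$ is the supremum of these bounds, and $\operatorname{cdim}\varnothing=-1$. The *orientation dimension* $\operatorname{odim}V$ is defined in the same way with cycles of length two only.

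Both dimensions are monotone under inclusion.

**Proposition 4.3.** *On clean streams, the optimal mistake bound is $\operatorname{odim}\mathcal H$ for general orienters and $\operatorname{cdim}\mathcal H$ for transitive ones. A union of $N$ chains has orientation dimension at most $\lfloor\log_2N\rfloor$.*

**Proof.** The first sentence follows Littlestone's argument. A general orienter errs on one arc of any two-cycle, and a ranking contradicts some arc of any cycle. By induction, dimension at least $j$ forces $j$ mistakes.

Conversely, let the set $V$ of consistent hypotheses have finite dimension $j$. The arcs for which $V[x,y]$ still has dimension $j$ contain no two-cycle in the first case, and no cycle in the second. So they extend to a tournament in the first case and to a ranking in the second. If the orienter follows this extension, every mistake lowers the dimension.

Finally, a chain cannot meet both $V[x,y]$ and $V[y,x]$. By induction, at least $2^j$ chains are needed to cover a class with $\operatorname{odim}\ge j$. ∎

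### 4.3 Splitting

**Lemma 4.4 (Splitting).** *Let $0\le\operatorname{odim}V=d<\infty$. There is a ranking $\succ_V$ with the following property. For every arc $(y,x)$ that it contradicts, $V[y,x]$ is covered by two subclasses of $V$ of orientation dimension less than $d$.*

**Proof.** For every pair, at least one of $V[x,y]$ and $V[y,x]$ has dimension less than $d$. So there is a tournament on $\mathcal X$ in which $x\to y$ implies $\operatorname{odim}V[y,x]<d$.

We first find a ranking such that

$$x\succ y\quad\Longrightarrow\quad x\to y\ \text{ or }\ x\to z\to y\text{ for some }z\in\mathcal X. \tag{1}$$

On a finite subset, sort the points by their number of wins in that subset. If the conclusion of (1) fails, then $y$ beats $x$ and every point that $x$ beats. So $y$ has more wins and is ranked higher, and (1) holds on the subset. Now exhaust $\mathcal X$ by finite subsets, and pass to a subsequence along which the order of every pair is eventually constant. The conclusion of (1) does not depend on the subset, so the limit ranking $\succ_V$ satisfies (1).

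Let $x\succ_Vy$. If $x\to y$, then $V[y,x]$ itself has dimension less than $d$. If $x\to z\to y$, distinguishing the two labels of $z$ gives

$$V[y,x]\subseteq V[z,x]\cup V[y,z],$$

and both classes on the right have dimension less than $d$. ∎

We call the nonempty classes in this cover the *children* of $V$ at the arc. To *split* $V$ is to replace it by its children. If the arc is honest for $h\in V$, then some child contains $h$.

## 5 Orientation in the Limit

### 5.1 Without feedback

**Theorem 5.1 (Orientation at every budget).** *For every class $\mathcal H$ and every $k\in\mathbb N\cup\{\mathrm{Fin}\}$, we have $\mathcal H\in k\text{-}\mathsf{CtrOri}$ if and only if $(\mathrm I_k)$ holds. In that case a transitive orienter succeeds.*

**Proof sketch.** A presentation shared by two incomparable hypotheses can repeat a pair that they orient differently. Conversely, $(\mathrm I_k)$ lets us cover $\mathcal H$ by countably many chains whose limit points still satisfy the condition against $\mathcal H$. The orienter settles on a chain with few violations. By compactness, some limit point of that chain has few violations, and it must be comparable with the target. The full proof is in Appendix A. ∎

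**Corollary 5.2.** *On countable classes, $\mathsf{CtrId}=\mathsf{CtrOri}\cap\mathsf{TxtId}$. On countable classes of infinite sets,*

$$\mathsf{CtrId}\subsetneq\mathsf{CtrOri}\subsetneq\mathsf{CtrGen}.$$

**Proof.** The equality combines Theorems 5.1 and 3.4(c).

For the second inclusion, let the orienter be right after round $n_0$, and let $F$ be the finite set of points seen by then. Its answers form a text for a set $L$ with $L\setminus F=h\setminus F$. Feed this text to the learner of Theorem 3.5 for the countable class of finite variants of members of $\mathcal H$. Eventually all of $L\cap F$ has been listed, and the outputs are unlisted points of $h\setminus F$. Such a point has not occurred in any pair, since the orienter would have named it.

For strictness, a strictly increasing sequence of infinite sets together with its union, chosen different from $\mathcal X$, is a chain outside $\mathsf{TxtId}$ (Gold, 1967). Two incomparable sets with infinite intersection and union different from $\mathcal X$ form a generatable class that violates $(\mathrm I_0)$. ∎

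### 5.2 With finitely many corrections

**Theorem 5.3.** *The following are equivalent.*

(i) *Some orienter makes finitely many mistakes on every clean stream that covers its target.*

(ii) *$\mathcal H$ is a countable union of chains.*

(iii) *Some transitive orienter makes finitely many mistakes on every stream with finitely many corrupt arcs.*

*If $\mathcal H$ is analytic, in particular if it is Borel, these hold exactly when all its antichains are countable.*

**Proof.** Clearly (iii) implies (i).

Assume (i). For a finite history $\sigma$, let $C_\sigma$ consist of the $h\in\mathcal H$ such that, directly after $\sigma$, the orienter is right on every honest arc of $h$. By Lemma 4.1, $C_\sigma$ is a chain. If $h$ lay in no $C_\sigma$, then after every history some honest arc would cause a mistake. Alternating such arcs with honest arcs that cover $h$ would contradict (i). There are countably many histories, so (ii) holds.

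Assume (ii). Choose a ranking that serves each chain, and list these rankings so that each occurs infinitely often. Move to the next one after every mistake. If there were infinitely many mistakes, the orienter would reach a ranking that serves the target after the last corrupt arc. It would then never err again. This proves (iii).

Finally, incomparability is witnessed by two points, so it is an open relation, and Theorem 3.6 applies. The two alternatives there exclude each other, because an antichain meets a chain at most once. ∎

For example, the real thresholds on $\mathbb Q$ need no corrections. The real intervals of length one, restricted to $\mathbb Q$, can force infinitely many.

## 6 The Price of Transitivity

### 6.1 One score

**Theorem 6.1 (Exact price).** *Let $d\ge1$ and $N=2^{d+1}-1$.*

(a) *If $\operatorname{odim}\mathcal H\le d$, then one transitive orienter makes at most $(k+1)N-1$ mistakes on every stream with at most $k$ corrupt arcs. It does not need to know $k$.*

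(b) *There is a countable class of orientation dimension $d$ and VC dimension at most $5$ on which, for every $k$, every transitive orienter can be forced to make $(k+1)N-1$ mistakes with at most $k$ corrupt arcs.*

*In particular $\operatorname{cdim}\le2^{\operatorname{odim}+1}-2$, and this is best possible.*

**Proof.** We give the orienter, then the class, and then its analysis.

*The orienter.* Keep a list of nonempty subclasses, initially $(\mathcal H)$. Use the ranking $\succ_V$ of the first class $V$ on the list, and split $V$ after a mistake. If the list becomes empty, start a new *epoch* with the list $(\mathcal H)$. Consider

$$\Psi=\sum_{V\text{ on the list}}\bigl(2^{\operatorname{odim}V+1}-1\bigr). \tag{2}$$

An epoch starts with $\Psi\le N$. Each split lowers $\Psi$ by at least one, since $2(2^j-1)<2^{j+1}-1$. So a finished epoch has at most $N$ mistakes. An unfinished epoch has $\Psi\ge1$, and hence at most $N-1$ mistakes.

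As long as the arcs of an epoch are honest, some class on the list contains the target. So every finished epoch contains a corrupt arc, and at most $k$ epochs finish. This proves (a).

*The class.* Let $\mathcal X$ be the set of nonempty finite words over $\mathbb Z_N$. For $e\in\mathbb Z_N$, the *$e$-th dictionary* orders the words lexicographically by the alphabet $e,e+1,\dots,e-1$, with each word before its extensions. Let $h_{e,w}$ consist of the word $w$ and all earlier words in the $e$-th dictionary. Put

$$\mathcal D_N=\{h_{e,w}:e\in\mathbb Z_N,\ w\in\mathcal X\}.$$

This is a union of $N$ chains, so $\operatorname{odim}\mathcal D_N\le d$ by Proposition 4.3.

*The adversary.* It keeps a word $u$, initially empty. The arcs

$$\bigl(u\,i,\ u\,(i+1)\bigr),\qquad i\in\mathbb Z_N,$$

form a cycle, so the current ranking contradicts one of them. The adversary plays that arc and replaces $u$ by $u\,i$. After $T=(k+1)N-1$ rounds, the orienter has made $T$ mistakes, and the adversary holds a word $w$ of length $T$.

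Consider a round that played $(u\,i,u\,(i+1))$. The word $u\,i$ is a prefix of $w$, so it lies in $h_{e,w}$ for every $e$. The word $u\,(i+1)$ lies in $h_{e,w}$ exactly when $i+1$ precedes $i$ in the alphabet, that is, when $e=i+1$. So the corrupt rounds for $h_{e,w}$ are exactly the occurrences of the letter $e-1$ in $w$. Since $T<(k+1)N$, some letter occurs at most $k$ times. This gives the required target.

With $k=0$, the upper-bound argument also shows that the orientation dimension cannot be smaller than $d$.

*VC dimension.* Fix six words. If one is a prefix of another, their order does not depend on $e$. Otherwise it depends only on the order of the two letters at their first difference. These letters label children of branching nodes in the prefix tree of the six words. That tree has at most six leaves, so there are at most ten such letters. The rotations of the alphabet order these letters in at most ten ways, and hence order the six words in at most ten ways. Each order has five nonempty proper initial segments. So $\mathcal D_N$ has at most $52<2^6$ traces on the six words. ∎

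Every corrupt arc in this construction has two positive endpoints. The lower bound therefore needs only non-crossing pairs, which are the corruptions of Li et al., and never reverses a valid pair.

### 6.2 Committees

An *$m$-committee* chooses, from the history alone, rankings $\succ_1,\dots,\succ_m$ and a rule $f:\{0,1\}^m\to\{0,1\}$ with $f(\mathbf1-\beta)=1-f(\beta)$. It names $x$ rather than $y$ when $f$ takes the value $1$ on the vector of comparisons $[x\succ_iy]$. Weighted majority, with ties decided by the first ranking, is such a rule.

**Theorem 6.2 (Committees).** *Let $d,m\ge1$. Over classes of orientation dimension at most $d$, the worst-case optimal mistake bound $M$ of $m$-committees on clean streams satisfies*

$$\max\Bigl\{d,\Bigl\lfloor\frac{2^{d+1}-2}{m}\Bigr\rfloor\Bigr\}\le M\le5d+\frac{2^{d+2}}m .$$

**Proof.** *Upper bound.* Keep a list of subclasses as before, where $V$ votes by $\succ_V$. If the list has at least $m$ entries, the first $m$ vote with equal weights. Otherwise all entries vote, with weights $4^{\operatorname{odim}V}$. After a mistake, split every voter that was wrong. The target always stays in some entry.

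A mistake of the first kind causes at least $m/2$ splits. By (2) there are fewer than $2^{d+1}$ splits in total, so there are at most $2^{d+2}/m$ such mistakes.

Let $W=\sum_V4^{\operatorname{odim}V}$. A split at least halves the contribution of the class that is split. So $W$ never increases, and a mistake of the second kind multiplies it by at most $3/4$. Since $1\le W\le4^d$, there are at most $d\log_{4/3}4\le5d$ such mistakes.

*Lower bound.* The term $d$ comes from Proposition 4.3 applied to $\mathcal D_N$, where $N=2^{d+1}-1$.

For the other term, let $\mathcal X=\mathbb Q^N$ and take the hypotheses $\{x:x_e>c\}$ with $e\in[N]$ and $c\in\mathbb Q$. They form $N$ chains, so their orientation dimension is at most $d$. The adversary keeps a set $S$ of coordinates and nonempty open intervals $I_e\subseteq\mathbb Q$, such that every choice $e\in S$, $c\in I_e$ is consistent with the history. Initially $S=[N]$ and $I_e=\mathbb Q$.

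Suppose $|S|>m$. Take a large finite grid in $\prod_{e\in S}I_e$, with the other coordinates equal to zero. Lexicographic orders stay lexicographic on subgrids. So $m$ applications of Theorem 3.7 give a cube $\prod_{e\in S}\{a_e,b_e\}$, with $a_e<b_e$, on which all $m$ rankings are lexicographic. Let $J$ be the set of their leading coordinates, so $|J|\le m$.

A corner $x$ differs from its opposite corner $\bar x$ in every coordinate of $S$. Hence all $m$ comparisons of $x$ with $\bar x$ depend only on the coordinates of $x$ in $J$. Choose those coordinates so that the committee names $x$. This is possible because $f(\mathbf1-\beta)=1-f(\beta)$. Set $x_e=a_e$ for $e\in S\setminus J$, and play the arc $(\bar x,x)$.

The committee errs. The invariant holds again with $S\setminus J$ and the intervals $(a_e,b_e)$. Each round removes at most $m$ coordinates and leaves at least one, so the adversary can play $\lfloor(N-1)/m\rfloor$ rounds. ∎

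This lower-bound argument works for every $N$. With $m=1$ it proves the second example of the introduction.

### 6.3 A random score

**Theorem 6.3.** *Let $\operatorname{odim}\mathcal H\le d$. Some randomized transitive orienter makes at most $4(d+k)$ mistakes in expectation on every fixed stream with at most $k$ corrupt arcs. Some deterministic general orienter makes at most $8(d+k)$. Neither needs to know $k$.*

**Proof.** Keep a weighted list, initially $\mathcal H$ with weight $1$. In each round, draw an entry $V$ with probability proportional to its weight and use $\succ_V$. After the round, update every entry whose ranking contradicts the arc: replace it by a copy of itself and by its children, each with one sixth of its weight.

The list does not depend on the draws. Let $q_t$ be the fraction of the weight that is contradicted in round $t$. This is the probability of a mistake, and the update multiplies the total weight by at most $1-q_t/2$.

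Follow an entry that contains the target. When it is updated at an honest arc, pass to a child that contains the target; this happens at most $d$ times. When it is updated at a corrupt arc, pass to the copy; this happens at most $k$ times. So the total weight never falls below $6^{-(d+k)}$, and

$$\sum_tq_t\le2\ln 6\cdot(d+k)\le4(d+k).$$

The weighted majority of the whole list errs only when $q_t\ge1/2$. This gives the second bound. ∎

The draw must be hidden from the adversary. One who sees it can run the strategy of Theorem 6.1(b).

## 7 From Directions to Labels

Consider a complete binary tree whose inner nodes carry points. A hypothesis *realizes* the branch obtained by following its labels from the root. The *Littlestone dimension* $\operatorname{Ldim}\mathcal H$ is the supremum of the depths of trees in which every branch is realized. It is the optimal mistake bound for predicting labels (Littlestone, 1988).

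Use such a predictor as a score. Every misoriented honest arc then has a misclassified endpoint, which we feed back to the predictor. Hence

$$\operatorname{odim}\mathcal H\le\operatorname{cdim}\mathcal H\le\operatorname{Ldim}\mathcal H. \tag{3}$$

Let $\ell(\mathcal H)$ be the supremum of the sizes of chains in $\{h\cap Z:h\in\mathcal H\}$ over finite sets $Z$. It differs from the threshold dimension by at most one. Binary search gives $\operatorname{Ldim}\ge\lfloor\log_2\ell\rfloor$. So both directions and long chains make labels hard to learn. The next theorem shows that together they account for all of the difficulty.

**Theorem 7.1.** *If $d=\operatorname{odim}\mathcal H$ and $\ell=\ell(\mathcal H)$ are finite, then*

$$\operatorname{Ldim}\mathcal H<(5d+1)\,\lceil2\log_2(2\ell)\rceil .$$

*Conversely, for every $d$ there are finite classes with $\operatorname{odim}\le d$, arbitrarily large $\ell$, and $\operatorname{Ldim}\ge\frac12(d+1)\log_2\ell$.*

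**Proof sketch.** Cut a tree into layers of depth about $2\log_2\ell$. In each layer, a hypothesis either follows one of $\ell$ branches or falls into one of polynomially many classes of smaller orientation dimension. The second event can occur only $d$ times. For tightness, nest $d+1$ binary searches. The full proof is in Appendix B. ∎

**Remark 7.2.** By (3) and Theorem 7.1, a class that attains the bound of Theorem 6.1 at $k=0$ has $\log\ell=\Omega(2^d/d)$. The adversary in that theorem uses only the $N^N$ hypotheses with $|w|=N-1$, so $\log\ell=O(d2^d)$ suffices.

## 8 Conclusion

The hidden direction can be learned without feedback exactly under the overlap condition of Li et al., and with finitely many corrections exactly on countable unions of chains. Scores suffice for both tasks. When corrections are counted, a deterministic score pays a price whose worst case we determined exactly. Committees reduce it only linearly in their size, while randomization removes it up to a constant factor. All our bounds are information-theoretic.

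Three questions remain.

(i) *Committees at bounded VC dimension.* Does the lower bound of Theorem 6.2 survive at bounded VC dimension, as the bound for one score does?

(ii) *Committees under corruption.* What is the joint dependence on $d$, $k$ and $m$?

(iii) *Queries.* Which classes can be oriented if the learner is never corrected, but may ask for the directions of finitely many observed pairs?

## Appendix A. Proofs for Section 5

**Proof of Theorem 5.1.** We prove necessity, construct a cover by chains, and then define and check the orienter.

*Necessity.* Let incomparable $h,g$ violate $(\mathrm I_k)$. By Theorem 3.4(a) they share a presentation within the budget; for $k=\mathrm{Fin}$, use a large enough finite budget. Choose $x\in h\setminus g$ and $y\in g\setminus h$, and insert $\{x,y\}$ after every pair. This adds no violation for either hypothesis. On the inserted pairs, an orienter would eventually have to answer always $x$ and also always $y$, which is impossible.

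*A cover by chains.* Assume $(\mathrm I_k)$. For $z\in\mathcal X$, let $K_z$ be the set of infinite members that omit $z$. Two of them never cover $\mathcal X$, so $K_z$ is a chain.

There is a countable set $F_z\subseteq K_z$ such that every member of $K_z$ contains some $f\in F_z$. If $K_z$ has a least member, take it. Otherwise, for each point that some member omits, take one member that omits it. In the second case, any $g\in K_z$ contains a point that a smaller member omits, and the member chosen for that point lies inside $g$.

Let $C_1,C_2,\dots$ list the chains $\{g\in K_z:g\supseteq f\}$ for $z\in\mathcal X$ and $f\in F_z$, together with the one-element classes $\{g\}$ for finite $g\in\mathcal H$. These countably many chains cover $\mathcal H$. We claim:

$$\text{if }g\in\overline{C_i}\text{ is incomparable with }h\in\mathcal H,\text{ then }g\cup h=\mathcal X\text{ and }|g\cap h|\ge\theta_k. \tag{4}$$

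For a one-element class this is $(\mathrm I_k)$. Otherwise let $C_i$ come from $z$ and $f$, so that $z\notin g$ and $f\subseteq g$. Incomparability with $h$ is an open condition, so $g$ is a limit of members incomparable with $h$. Each of them covers $\mathcal X$ together with $h$, and hence so does $g$. In particular $z\in h\setminus f$. So either $f\subseteq h$ and $f\cap h$ is infinite, or $f$ and $h$ are incomparable and $|f\cap h|\ge\theta_k$. Since $f\subseteq g$, this proves (4).

*The orienter.* Fix a ranking $\succ_i$ that serves $C_i$. For the first $n$ pairs $P_{\le n}$, let

$$v_i(n)=\min_{g\in C_i}\operatorname{viol}_g(P_{\le n}).$$

In round $n+1$, use $\succ_i$ for the following index $i$. If $k$ is finite, take the least $i$ with $v_i(n)\le k$, or $i=1$ if there is none. If $k=\mathrm{Fin}$, take the least minimizer of $i+v_i(n)$.

Let $P$ be a presentation of $h$ with $k_0<\infty$ violations, where $k_0\le k$ if $k$ is finite. Each $v_i$ is nondecreasing, and $v_i\le k_0$ whenever $h\in C_i$. For finite $k$, the chosen index is therefore nondecreasing and bounded. For $k=\mathrm{Fin}$, the minimum of $i+v_i(n)$ is nondecreasing and bounded; once it is constant, the finite set of minimizers can only shrink. In both cases the index stabilizes at some $i$ with $j:=\sup_nv_i(n)<\infty$, and $j\le k$ if $k$ is finite.

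*Correctness.* The sets $\{g\in\overline{C_i}:\operatorname{viol}_g(P_{\le n})\le j\}$ are nonempty, compact and decreasing. So some $g\in\overline{C_i}$ has $\operatorname{viol}_g(P)\le j$.

If $g$ were incomparable with $h$, then (4) and Theorem 3.4(b) would give $\operatorname{viol}_g(P)\ge\theta_k-k_0>j$. So $g$ and $h$ are comparable. All but finitely many pairs cross both, and by Lemma 4.1 both orient these pairs in the same way. An arc that is honest for $g$ is honest for some member of $C_i$, because honesty depends on only two points. So $\succ_i$ agrees with it, and the orienter is eventually right. ∎

## Appendix B. Proofs for Section 7

**Proof of Theorem 7.1.** We prove the upper bound and then give the example.

*Upper bound.* Put $D=\lceil2\log_2(2\ell)\rceil$ and $q=2^D$, so that $\ell\le\sqrt q/2$. We prove the following by induction on $r$, for all $j\ge0$:

> A subclass $V\subseteq\mathcal H$ with $\operatorname{odim}V\le j$ realizes at most a fraction $q^{(5j-r)/2}$ of the branches of any tree of depth $rD$.

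This is trivial for $r=0$. For $r\ge1$, let $Z$ be the set of points on the first $D$ levels, so $|Z|<q$. For each pair in $Z$, choose a direction $(x,y)$ with $\operatorname{odim}V[x,y]\le j-1$. This gives at most $q^2/2$ subclasses, all empty if $j=0$.

The remaining members of $V$ never orient a pair of $Z$ in opposite ways. So their traces on $Z$ form a chain, and they enter at most $\ell$ of the $q$ subtrees at depth $D$.

Apply the induction hypothesis in the subtrees, to the remaining members and to each chosen subclass. The fraction of branches realized by $V$ is at most

$$\frac{\ell}{q}\,q^{(5j-r+1)/2}+\frac{q^2}{2}\,q^{(5(j-1)-r+1)/2}\ \le\ \frac12q^{(5j-r)/2}+\frac12q^{(5j-r)/2}.$$

This completes the induction. For $j=d$ and $r=5d+1$ the fraction is less than one, so $\operatorname{Ldim}\mathcal H<(5d+1)D$.

*Tightness.* Let $t\ge d+2$ be a power of two. Take as points the nonempty words over $[t]$ of length at most $d+1$, together with infinitely many points that are negative for all hypotheses. For $w\in[t]^{d+1}$, let

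$$h_w=\{w_1\cdots w_{i-1}\,a:\ 1\le i\le d+1,\ 1\le a\le w_i\}.$$

Binary search on the one-letter words determines $w_1$. Binary search on the words $w_1a$ then determines $w_2$, and so on. Hence $\operatorname{Ldim}\ge(d+1)\log_2t$.

The traces on the one-letter words form a chain of size $t$, and every $h_w$ has at most $(d+1)t$ points. So $t\le\ell\le(d+1)t+1\le t^2$, which gives $\operatorname{Ldim}\ge\frac12(d+1)\log_2\ell$.

It remains to show $\operatorname{odim}\le d$. An orienter keeps a known prefix $u$ of $w$, initially empty. This prefix determines the label of every point that does not properly extend $u$. The orienter ranks the points in four groups, from the top: the known positives; the words $u1,\dots,ut$ in this order; the longer extensions of $u$; and the known negatives.

Every point above a positive of the first two groups is positive. So after a mistake, the positive endpoint lies in the third group. Deleting its last letter gives a prefix of $w$ that is longer than $u$ and has length at most $d$. The orienter adopts this prefix, so it makes at most $d$ mistakes. Proposition 4.3 now gives $\operatorname{odim}\le d$. ∎
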